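# Convolutional Phase Retrieval at Linear Sample Size: Uniqueness and Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the magnitudes of a cyclic convolution $a\circledast x$ reveal about $x\in\mathbb C^n$ when the kernel $a\in\mathbb C^m$ has length $m=O(n)$ and must serve every signal at once. A Gaussian kernel determines all signals up to phase with probability one if and only if $m\ge 4n-4$. In that case any $4n-4$ of the $m$ magnitudes suffice. If $m\ge(8+\varepsilon)n$, the condition number of the problem is at most $\exp(O(\log^2 m))$ with high probability. On the other hand, every kernel has condition number at least $c\exp(c\sqrt{n\log n/m})$. Convolution therefore has the same uniqueness threshold as an unstructured matrix, while its conditioning at constant oversampling is unbounded but quasi-polynomial. The proofs combine a projective dimension count, a conformal balancing of the missing phases, and a multiscale covering of the signal's spectrum.

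## 1 Introduction

In *convolutional phase retrieval* one observes

$$y=|a\circledast x|=|Ax|,\qquad (a\circledast x)_t=\sum_{j=0}^{n-1}x_ja_{t-j},\quad t\in\mathbb Z_m, \tag{1.1}$$

and seeks $x\in\mathbb C^n$ up to a global phase. The kernel $a\in\mathbb C^m$ is known, and $A$ consists of the first $n$ columns of its circulant matrix $C_a$.

Qu, Zhang, Eldar and Wright [1] studied this model for $a\sim\mathcal{CN}(0,I)$, motivated by channel estimation without phase. They proved that gradient descent recovers a fixed unit signal once $m\gtrsim\|C_x\|^2n\operatorname{polylog}n$. The factor $\|C_x\|^2$ can be as large as $n$, and in their experiments signals with a peaked spectrum do need more samples.

These findings concern one algorithm and one signal at a time. They leave open how much information the convolutional structure itself destroys. An unstructured Gaussian matrix determines every signal from $4n-4$ magnitudes, and has bounded condition number with $O(n)$ of them. The matrix in (1.1) has only $m$ parameters, against $mn$. Which of the two properties survives? Informally, our answer is the following.

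> For almost every kernel, any $4n-4$ entries of $|a\circledast x|$ determine every $x$. With $(8+\varepsilon)n$ Gaussian measurements, noise is amplified by at most $\exp(O(\log^2n))$. No kernel of length $O(n)$ does better than $\exp(\Omega(\sqrt{\log n}))$.

The quantity $\|C_x\|$ appears in none of these statements. They concern the information in the data, and we do not claim an efficient decoder at these sample sizes.

### 1.1 Comparison with literature

**Prior work on injectivity.** Balan, Casazza and Edidin [2] showed that $4n-2$ generic vectors determine every signal. Conca, Edidin, Hering and Vinzant [4] lowered this to $4n-4$, using the rank-two criterion of [3]. Special frames can be smaller [5]. However, Li [6] recently showed that an open set of frames with $4n-5$ vectors fails, so $4n-4$ is the exact threshold for almost sure injectivity. For recovery of almost every signal the minimum is $2n$ [2, 7]. Kech and Wolf [8] treat matrices of higher rank.

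The sufficiency proofs in these works vary the measurement vectors with a freedom that (1.1) does not allow, since changing one entry of $a$ changes $n$ rows. We keep the lifting of [3, 4] and replace the dimension count. For necessity we follow Li in perturbing the ambiguity between two coordinate vectors. The new step is to find a circulant matrix at which this ambiguity is nondegenerate.

**Structured measurements and stability.** Independent Gaussian rows give a bounded condition number when $m\ge Cn$; see [9]. For coded diffraction, $O(\log n)$ suitably designed masks determine all signals [10], and Huang and Li [11] recently proved that PhaseLift recovers a fixed signal from $O(\log n)$ random masks. We know of no earlier stability bound over all signals at constant oversampling, either for (1.1) or for independent Gaussian masks.

For the linear map $A$ with a real Gaussian kernel and $m\asymp n$, Onatski and Kargin [12] showed that the least eigenvalue of $A^*A/m$ decays at least like $\exp(-\beta\log^{1/3}n)$ and at most polynomially. Our lower bound uses modulated windows as they do. A pigeonhole argument makes it valid for every kernel, including those for which $A$ is an isometry.

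### 1.2 Notation and organization

Throughout, $2\le n\le m$, signals are padded with zeros to length $m$, and logarithms are natural. We put $\omega=e^{2\pi\mathrm i/m}$, $\chi_k(t)=\omega^{kt}$ and $\hat x_k=m^{-1/2}\sum_jx_j\omega^{-jk}$. Thus $Ax=C_xa$ and $C_x\chi_k=\sqrt m\,\hat x_k\chi_k$. The entrywise product is $\odot$, restriction to the coordinates in $T$ is $P_T$, and $\operatorname{ph}(w)=w/|w|$.

A property holds for *generic* $a$ if it holds outside the zero set of a nonzero polynomial in $\Re a$ and $\Im a$. Such a property holds almost surely for a Gaussian kernel.

Let $\operatorname{dist}(x,z)=\min_{|\zeta|=1}\|x-\zeta z\|$. The *condition number* of a kernel $a\ne0$ is the ratio of the upper and lower Lipschitz constants of the measurement map:

$$\kappa(a)=\|A\|\Big/\inf_{\operatorname{dist}(x,z)>0}\frac{\big\||Ax|-|Az|\big\|}{\operatorname{dist}(x,z)}\ \in[1,\infty].$$

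Section 2 gives two reformulations of the problem. Section 3 states the results and outlines the analysis, and Section 4 lists open questions. Section 5 contains the proofs, which use standard tools collected in the appendix.

## 2 Two Descriptions of an Ambiguity

### 2.1 Exact ambiguities via lifting

For $a,b\in\mathbb C^m$ and $H\in\mathbb C^{n\times n}$, define

$$\Phi_{a,b}(H)_t=\sum_{i,j=0}^{n-1}H_{ij}\,a_{t-i}\,b_{t-j}.$$

Then $\Phi_{a,\bar a}(xx^*-zz^*)=|Ax|^2-|Az|^2$. Two inequivalent signals with the same magnitudes therefore give a nonzero matrix of rank at most two in the kernel of $\Phi_{a,\bar a}$. Treating $b$ as independent of $a$ makes the equations linear in $a$.

### 2.2 Approximate ambiguities via balancing

Call $(u,v)\in\mathbb C^n\times\mathbb C^n$ a *unit pair* if $\|u\|^2+\|v\|^2=1$.

**Definition 2.1.** A unit pair is a *balanced $\eta$-ambiguity on $T\subseteq\mathbb Z_m$* if there are numbers $\rho_t$ of modulus one such that

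$$\sum_{t\in T}\rho_t=0\qquad\text{and}\qquad|(Au)_t-\rho_t(Av)_t|\le\eta\quad\text{for all }t\in T.$$

The zero-sum condition excludes the global phase, for which $\rho$ is constant. It can always be arranged.

**Lemma 2.2.** Suppose $|T|\ge3$ and

$$\max_{t\in T}\big||Ax|_t-|Az|_t\big|<\eta\operatorname{dist}(x,z)$$

for some $x,z$. Then there is a balanced $2\eta$-ambiguity on $T$.

The proof, in Section 5.3, uses the normalization known as Hersch's trick [13] or radial isotropic position [14].

## 3 Main Results and Sketch of Analysis

### 3.1 Main Results

**Theorem 3.1 (Uniqueness).**

1. For generic $a\in\mathbb C^m$ and every $T\subseteq\mathbb Z_m$ with $|T|\ge4n-4$, the vector $P_T|Ax|$ determines every $x\in\mathbb C^n$ up to phase. More generally, if $1\le s\le n$ and $|T|\ge s(2n-s)$, then the kernel of $P_T\Phi_{a,\bar a}$ contains no nonzero matrix of rank at most $s$.
2. If $m\le4n-5$, there is a nonempty open set of kernels for which $|Ax|$ does not determine every $x$ up to phase.
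3. Fix any $x\ne0$. For generic $a$, any $2n$ entries of $|Ax|$ determine $x$ up to phase among all vectors of $\mathbb C^n$.

In particular, a Gaussian kernel determines all signals with probability one if and only if $m\ge4n-4$.

**Remark.** Since $T$ is arbitrary, part 1 covers Toeplitz and strided convolutions. The theorem of [4] is the case of stride $n$, where the rows share no entries. Part 1 also shows that $4n-4+2e$ magnitudes determine $x$ when $e$ of them are corrupted arbitrarily. Part 3 applies to $x=\mathbf 1/\sqrt n$, the hardest signal in [1]. By [7] and Fubini's theorem, part 3 is false with $2n-1$ in place of $2n$.

**Theorem 3.2 (Stability).** For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. Let $m\ge(8+\varepsilon)n$ and $a\sim\mathcal{CN}(0,I)$. With probability at least $1-m^{-10}$, we have $\kappa(a)\le\exp(C_\varepsilon\log^2m)$, and

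$$\max_{t\in T}\big||Ax|_t-|Az|_t\big|\ \ge\ \exp(-C_\varepsilon\log^2m)\operatorname{dist}(x,z) \tag{3.1}$$

holds simultaneously for all $x,z\in\mathbb C^n$ and all $T$ with $|T|\ge\max\{(8+\varepsilon)n,\varepsilon m\}$.

**Remark.** The only property of $\mathbb Z_m$ used in the proof is that convolutions are diagonalized by characters, which have modulus one. Theorem 3.2 therefore holds, with the same proof, on any finite abelian group of order $m$ and for signals supported on any fixed set of $n$ elements. This includes images with arbitrary support. The group $\mathbb Z_n\times\mathbb Z_9$ with support $\mathbb Z_n\times\{0\}$ gives coded diffraction with nine independent Gaussian masks.

**Theorem 3.3 (Unavoidable instability).** Every nonzero kernel $a\in\mathbb C^m$ satisfies

$$\kappa(a)\ \ge\ \frac1{41}\exp\sqrt{\frac{n\log n}{20\,m}}.$$

Thus a bounded condition number requires $m=\Omega(n\log n)$, however the kernel is designed.

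### 3.2 A Sketch of the Analysis

**Dependent equations are rare.** For fixed $b$ and $H$, the condition $P_T\Phi_{a,b}(H)=0$ is a system of $|T|$ linear equations in $a$. These equations can be dependent. It is enough to show that the matrices $H$ for which $d$ equations are lost have codimension at least $d$.

A polynomial of degree less than $r$ vanishes at fewer than $r$ roots of unity. This gives an $r$-dimensional linear space of matrices that lose few equations, and a projective variety avoiding that space has codimension at least $r$. The argument accounts for up to $n$ lost equations. Any further loss forces the leading coefficient of a linear recurrence to vanish, which costs the remaining codimension.

**Balanced phases preserve half of the rank.** For a fixed pair $(u,v)$, the derivative of $|Au|-|Av|$ with respect to $a$ is governed by $C_u-\operatorname{diag}(\rho)C_v$. In the Fourier basis, $\operatorname{diag}(\rho)$ is unitary, and its diagonal vanishes when $\sum_t\rho_t=0$. After normalization, any $N$ columns of the matrix have squared Frobenius norm $N$ and squared operator norm at most $2$.

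A pair occupying $N$ frequencies therefore imposes at least about $N/2$ real conditions on the kernel. Such pairs have at most about $4Nn/m$ real degrees of freedom. The conditions outnumber the degrees of freedom when $m>8n$.

**Choosing a scale.** The number of occupied frequencies depends on the precision at which we inspect the spectrum. We refine the precision by a fixed power of $m$ at a time, until the accumulated count almost stops growing. This takes $O(\log m)$ steps, which explains the exponent $\log^2m$. At that scale we compare covering numbers with small-ball probabilities class by class, in the manner of Rudelson and Vershynin [15].

## 4 Discussion and Future Work

**The rate of growth.** At a fixed oversampling ratio above $8$, our bounds place $\log\kappa(a)$ between constant multiples of $\sqrt{\log n}$ and $\log^2n$. We have not closed this gap, and we do not know whether $\kappa(a)$ is polynomially bounded. The proof loses a power of $m$ at every scale, partly to record where the occupied frequencies lie.

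**Ratios between $4$ and $8$.** Uniqueness holds in this range, but Theorem 3.2 says nothing. For general supports, the loss of half the rank is real for some pairs: if $u=e_0$ and $v=e_{m/2}$, the equations $|Au|_t=|Av|_t$ coincide in twos. Reaching the ratio $4$ seems to require a quantitative form of Lemma 5.1.

**Algorithms.** It remains to decide whether a polynomial-time method can recover every signal from $O(n)$ Gaussian convolutional measurements.

## 5 Proofs of Technical Results

Sections 5.1 and 5.2 prove Theorem 3.1. Sections 5.3 and 5.4 prove Lemma 2.2 and Theorem 3.2. Section 5.5 proves Theorem 3.3.

### 5.1 Proof of Theorem 3.1, Parts 1 and 3

There are finitely many choices of $T$ and $s$, so we fix them. Call $b\in\mathbb C^m$ *full spark* if $b\circledast v$ has at most $n-1$ zeros for every nonzero $v\in\mathbb C^n$. Such kernels form a nonempty Zariski open set by Lemma A.2. Fix one. For $0\le q\le n-1$, the set

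$$Z_q=\{v\in\mathbb C^n:\ b\circledast v\text{ has at least }q\text{ zeros}\}$$

is a finite union of subspaces of dimension $n-q$. Dimensions in this subsection are complex.

Let $M(H)$ be the matrix of the linear map $a\mapsto P_T\Phi_{a,b}(H)$. It depends linearly on $H$. Define the *defect*

$$\operatorname{def}(H)=|T|-\operatorname{rank}M(H).$$

We need two bounds on it.

First, let $u\ne0$ be supported on $\{0,\dots,r-1\}$, and suppose $b\circledast v$ has $p$ zeros. We have $M(uv^\top)=P_T\operatorname{diag}(b\circledast v)C_u$. The eigenvalues of $C_u$ are the values of a nonzero polynomial of degree less than $r$ at distinct points, so at most $r-1$ of them vanish. Hence

$$\operatorname{def}(uv^\top)\le p+r-1. \tag{5.1}$$

Second, let $h_0,\dots,h_{n-1}$ be the rows of $H\neq0$. Let $h_i$ be the first nonzero row, and suppose $b\circledast h_i$ has $q$ zeros. Row $t$ of $M(H)$ is the linear form $\sum_{l\ge i}(b\circledast h_l)_t\,a_{t-l}$. If $n-1\le t\le m-1$ and $(b\circledast h_i)_t\ne0$, no index wraps around, and the last variable in this form is $a_{t-i}$. These forms are therefore independent, which gives

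$$\operatorname{def}(H)\le n-1+q. \tag{5.2}$$

Given $H_0\in\mathbb C^{n\times n}$, call $(u,v)$ *admissible for $H_0$* if the following hold:

- $v\ne0$ and $H=H_0+uv^\top\ne0$;
- if $h_i$ is the first nonzero row of $H$, then $u_i\ne0$ or $b\circledast h_i$ has no zeros.

**Lemma 5.1.** For every $H_0$ and $d\ge0$, the admissible pairs with $\operatorname{def}(H_0+uv^\top)\ge d$ form a constructible set of dimension at most $2n-d$.

*Proof.* The conditions are Boolean combinations of polynomial equations, so the set is constructible. Split it according to the index $i$ and the number $p\le n-1$ of zeros of $b\circledast v$. In each piece, $v$ ranges over a set of dimension at most $n-p$. This settles the case $d\le p$.

Fix $v$ and $1\le r\le n$. Consider the closed cone

$$\{(c,u)\in\mathbb C^{1+n}:\ \operatorname{def}(cH_0+uv^\top)\ge p+r\}.$$

By (5.1), it contains no nonzero point of the $r$-dimensional subspace on which $c=0$ and $u$ is supported on $\{0,\dots,r-1\}$. By Lemma A.1(c) its dimension is at most $n+1-r$. Its slice $c=1$ thus has dimension at most $n-r$.

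If $p<d\le p+n$, take $r=d-p$. The piece then has dimension at most $(n-p)+(n-r)=2n-d$.

If $d>p+n$, take $r=n$. There are then finitely many $u$ for each $v$. By (5.2), $b\circledast h_i$ has at least $d-n+1\ge2$ zeros. So the piece is empty unless $d-n+1\le n-1$, and admissibility forces $u_i\ne0$. Let $k_i$ be row $i$ of $H_0$. Then

$$v=(h_i-k_i)/u_i\in Z_{d-n+1}+\mathbb Ck_i,$$

and this set has dimension at most $n-(d-n+1)+1=2n-d$. ∎

*Proof of part 1.* Let $\mathcal R_s$ be the variety of matrices of rank exactly $s$. Its dimension $s(2n-s)$ increases with $s$, so it suffices to exclude matrices in $\mathcal R_s$. Put $X_d=\{H\in\mathcal R_s:\operatorname{def}(H)\ge d\}$. We claim that

$$\dim X_d\le\dim\mathcal R_s-d. \tag{5.3}$$

Consider the map $\pi(H_0,u,v)=H_0+uv^\top$ from $\mathcal R_{s-1}\times\mathbb C^n\times\mathbb C^n$ to the closure of $\mathcal R_s$. By Lemma A.1(b), every component of a nonempty fiber has dimension at least

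$$e=\dim\mathcal R_{s-1}+2n-\dim\mathcal R_s.$$

Let $H\in\mathcal R_s$ have first nonzero row $h_i$, and choose $j$ with $H_{ij}\ne0$. Take $v=h_i$, and let $u$ be column $j$ of $H$ divided by $H_{ij}$. Then $u_i=1$, and $H-uv^\top$ has rank $s-1$ by Gaussian elimination. So the open subset $\{u_i\ne0,\ v\ne0\}$ of $\pi^{-1}(H)$ is nonempty. It has dimension at least $e$, and all its points are admissible.

By Lemma 5.1, the admissible triples lying over $X_d$ have dimension at most $\dim\mathcal R_{s-1}+2n-d$. Subtracting $e$ gives (5.3).

When $\operatorname{def}(H)=d$, the kernel of $M(H)$ has dimension $m-|T|+d$. Hence (5.3) gives

$$\dim\{(H,a)\in\mathcal R_s\times\mathbb C^m:\ M(H)a=0\}\le s(2n-s)+m-|T|\le m.$$

Since $H$ can be rescaled, the nonempty fibers of the projection to $a$ have dimension at least one. Its image therefore has dimension at most $m-1$.

Now let $b$ vary. The pairs $(a,b)$ for which $P_T\Phi_{a,b}$ annihilates some $H\in\mathcal R_s$ form a constructible set. Its slice over each full spark $b$ has dimension at most $m-1$, and the remaining $b$ lie in a proper subvariety. So this set lies in the zero set of a nonzero polynomial $f(a,b)$. The substitution $(\Re a,\Im a)\mapsto(a,\bar a)$ is an invertible linear change of variables, so $f(a,\bar a)$ is a nonzero polynomial in $\Re a,\Im a$. This proves the statement about rank $s$. The case $s=2$ gives uniqueness by Section 2.1. ∎

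*Proof of part 3.* Take $H_0=-xx^*$. Let $b$ be full spark and such that $b\circledast\bar x$ has no zeros, which is again a nonempty Zariski open condition.

If $u_i=0$, row $i$ of $H_0+uv^\top$ is a multiple of $\bar x$. So every pair with $v\ne0$ and $uv^\top\ne xx^*$ is admissible. By Lemma 5.1, the triples $(u,v,a)$ consisting of such a pair and a solution of $M(H_0+uv^\top)a=0$ have dimension at most $2n+m-|T|\le m$.

The scaling $(u,v)\mapsto(cu,v/c)$ shows that their projection to $a$ has dimension at most $m-1$. As above, for generic $a$ there is no such pair with $b=\bar a$. Taking $(u,v)=(z,\bar z)$ excludes every nonzero $z$ inequivalent to $x$. The vector $z=0$ is excluded because $P_TAx\ne0$ for generic $a$. ∎

### 5.2 Proof of Theorem 3.1, Part 2

If every $|a_t|=1$, the map $(x,z)\mapsto|Ax|^2-|Az|^2\in\mathbb R^m$ vanishes at $(e_0,e_1)$. It suffices to find such a kernel for which the derivative at $(e_0,e_1)$ is onto. The implicit function theorem then gives, for every nearby kernel, a zero near $(e_0,e_1)$, and its two signals are inequivalent.

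Put $p_j(t)=a_t\bar a_{t-j}$. Varying $x_j$ and $z_{j+1}$ shows that the complexified range of the derivative contains the functions

$$p_j(t)\quad(0\le j\le n-1),\qquad p_j(t-1)\quad(1\le j\le n-2),$$

and their conjugates. We must make these span $\mathbb C^m$.

Let $N=\lfloor(m-1)/2\rfloor$ and $g=\chi_N+\chi_{-N}$, which is real. For small real $h\ne0$, take the perturbed chirp

$$a_t=e^{\mathrm i\pi t(t+m)/m}\,e^{\mathrm ihg(t)}.$$

This sequence has period $m$, and

$$p_j(t)=\gamma_j\,\omega^{jt}e^{\mathrm ih(g(t)-g(t-j))}$$

with constants $|\gamma_j|=1$ independent of $h$. As $h\to0$ we have $p_j/\gamma_j\to\chi_j$, and

$$\frac{p_j(\cdot)-\omega^jp_j(\cdot-1)}{\mathrm ih\gamma_j}\ \longrightarrow\ D_j:=\beta_j\chi_{j+N}+\bar\beta_j\chi_{j-N},\qquad\beta_j=(1-\omega^{-N})(1-\omega^{-Nj}).$$

Let $W$ be the span of $\chi_0,\dots,\chi_{n-1}$, $D_1,\dots,D_{n-2}$ and their conjugates. Spanning is an open condition, so it is enough to prove $W=\mathbb C^m$.

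We show by induction that $\chi_f\in W$ for $0\le f\le\lfloor m/2\rfloor$. This is clear for $f<n$. For $f\ge n$, put

$$j=m-N-f=\lfloor m/2\rfloor+1-f.$$

The hypothesis $m\le4n-5$ gives $1\le j\le n-2$. Also $2j<m$, and $2Nj$ is congruent to $-j$ or $-2j$ modulo $m$. So $m$ does not divide $Nj$, and $\beta_j\ne0$. Finally,

$$\bar D_j=\bar\beta_j\chi_f+\beta_j\chi_{f-(m-2N)},\qquad m-2N\in\{1,2\},$$

so $\chi_f\in W$ by the induction hypothesis. Conjugation supplies the remaining characters. ∎

### 5.3 Proof of Lemma 2.2

Define the real-linear map $\Lambda:\mathbb C\to\mathbb C^n$ by $\Lambda\zeta=\zeta x-\bar\zeta z$. For $|\zeta|=1$ we have $\|\Lambda\zeta\|\ge\operatorname{dist}(x,z)$. For each $t\in T$, aligning phases gives a unit $\zeta_t$ with $|(A\Lambda\zeta_t)_t|=\big||Ax|_t-|Az|_t\big|$. Hence

$$|(A\Lambda\zeta_t)_t|<\eta\|\Lambda\zeta_t\|. \tag{5.4}$$

These inequalities are strict, so we may perturb the $\zeta_t$ to make the lines $\mathbb R\zeta_t$ distinct.

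Consider $\prod_{t\in T}|G\zeta_t|$ for $G\in SL_2(\mathbb R)$ acting on $\mathbb C=\mathbb R^2$. Because the lines are distinct, there is $c>0$ independent of $G$ such that all factors but at most one exceed $c\|G\|$. Every factor is at least $\|G\|^{-1}$. Since $|T|\ge3$, the product tends to infinity with $\|G\|$, so it attains its minimum at some $G$.

Put $\xi_t=\operatorname{ph}(G\zeta_t)$. For every $\alpha\in\mathbb C$, the real-linear map $\zeta\mapsto\alpha\bar\zeta$ has trace zero. Differentiating the logarithm of the product in this direction gives $\Re\big(\alpha\sum_t\bar\xi_t^{\,2}\big)=0$. So the numbers $\rho_t=\bar\xi_t^{\,2}$ sum to zero.

The nonzero real-linear map $\Lambda G^{-1}$ is a positive multiple of $\xi\mapsto\xi u-\bar\xi v$ for some unit pair $(u,v)$. By homogeneity, (5.4) becomes

$$|(Au)_t-\rho_t(Av)_t|<\eta\|\xi_tu-\bar\xi_tv\|\le2\eta.\qquad∎$$

### 5.4 Proof of Theorem 3.2

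Put $\theta=\max\{(8+\varepsilon)n/m,\ \varepsilon\}\le1$. Choose $\delta\in(0,1)$, depending only on $\varepsilon$, so that

$$c_0:=\frac{1-\delta}{2}-\frac{4(1+\delta)^2}{8+\varepsilon}>0.$$

Let $\tau=m^{-K}$, where $K$ is sufficiently large in terms of $\varepsilon$ and is fixed at the end. Constants in $O(\cdot)$ may depend on $\varepsilon$ but **not on $K$**.

#### 5.4.1 Spectral types

For a unit pair $(u,v)$ and $j\ge1$, define

$$s_k=\big(|\hat u_k|^2+|\hat v_k|^2\big)^{1/2},\qquad I_j=\{k:\ s_k\ge\tau^j\},\qquad R_j=|I_1|+\dots+|I_j|.$$

The sets $I_j$ increase with $j$. They are nonempty because $\sum_ks_k^2=1$ and $\tau\le m^{-1/2}$. Let $J\ge1$ be the least index with

$$R_{J+4}\le(1+\delta)R_J. \tag{5.5}$$

If (5.5) fails at the indices $1,5,\dots,4p-3$, then $(1+\delta)^p\le R_{4p+1}\le(4p+1)m$. So $J$ exists and is at most some $J_0=O(\log m)$.

The *type* of the pair is the list $(I_1,\dots,I_{J+4})$, and its *weight* is $R=R_J$. A type of weight $R$ is described by a list of at most $2R$ frequencies, with a mark at the end of each set. There are therefore at most $(2m+1)^{2R}$ such types.

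#### 5.4.2 Covering the pairs of one type

**Lemma 5.2.** The unit pairs of a given type can be partitioned into at most

$$m^{O(R)}\,\tau^{-4(1+\delta)^2Rn/m}$$

cells of diameter at most $\tau^{J+3}$.

*Proof.* Put $I_0=\emptyset$ and $\lambda^2=(J+5)m(1+1/\delta)$, so that $\lambda=m^{O(1)}$. Both members of such a pair lie in the ellipsoid $\{x\in\mathbb C^n:\ \mathcal Q(x)\le1\}$, where

$$\mathcal Q(x)=\frac1{(J+5)m}\sum_{j=0}^{J+4}\tau^{-2j}\,\|P_{I_j^c}\hat x\|^2.$$

Let $\alpha_1,\dots,\alpha_n$ be its complex semi-axes.

The Hermitian form $\|P_{I_j}\hat x\|^2$ on $\mathbb C^n$ has trace $|I_j|n/m$. So at most

$$d_j=(1+\delta)|I_j|n/m$$

of its eigenvalues exceed $1/(1+\delta)$. On the span of the other eigenvectors, $\mathcal Q(x)\ge(\lambda\tau^j)^{-2}\|x\|^2$. By the min-max principle, at most $d_j$ semi-axes exceed $\lambda\tau^j$. In particular, none exceeds $\lambda$.

Put $\eta=\lambda\tau^{J+4}$. If $\alpha_i>\eta$, then $\alpha_i/\eta\le\tau^{-l_i}$, where $l_i$ counts the indices $1\le j\le J+4$ with $\alpha_i>\lambda\tau^j$. Since $\sum_il_i\le\sum_jd_j$, (5.5) gives

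$$\prod_{\alpha_i>\eta}\frac{\alpha_i}{\eta}\le\tau^{-(1+\delta)^2Rn/m}.$$

For each of the at most $d_{J+4}=O(R)$ axes with $\alpha_i>\eta$, cover the disc of radius $\alpha_i$ by at most $9(\alpha_i/\eta)^2$ squares of side $\eta$. Leave the other coordinates undivided. Doing this for both $u$ and $v$ gives the stated number of cells. Their diameter is at most $2\sqrt{2n}\,\eta$, which is below $\tau^{J+3}$ for large $K$. ∎

#### 5.4.3 The probability for one pair

**Lemma 5.3.** Fix a unit pair with index $J$ and weight $R$. The probability that it is a balanced $\tau^{J+2}$-ambiguity on some $T$ with $|T|\ge\theta m$ is at most

$$m^{O(R)}\,\tau^{(1-\delta)\theta R/2}.$$

*Proof.* Write $U=C_ua$ and $V=C_va$. Fix a $(\delta/2)$-net $\mathcal Z$ of the unit circle of size $O(1)$. We use the following $O(m)$ *test functions* of $a$:

$$|U_t|-|V_t|\quad(\text{defined where }U_tV_t\ne0),\qquad\qquad\Re(U_t-\zeta V_t)\quad(\zeta\in\mathcal Z).$$

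Suppose the event occurs at $a$, with set $T$ and phases $\rho_t$. We show that some test functions are small at $a$ while their Jacobian is large.

*Step 1: one test function for each $t\in T$.*

If $|V_t|\ge\tau^{J+1}$, then $|U_t/V_t-\rho_t|\le\tau$. In this case choose $|U_t|-|V_t|$, and put $\rho_t'=\operatorname{ph}(U_t/V_t)$. Then $|\rho'_t-\rho_t|\le2\tau\le\delta/2$.

If $|V_t|<\tau^{J+1}$, take $\rho_t'\in\mathcal Z$ within $\delta/2$ of $\rho_t$, and choose $\Re(U_t-\rho_t'V_t)$.

In both cases the chosen function has absolute value at most $3\tau^{J+1}$ at $a$. The derivatives of the chosen functions at $a$ form the real-linear map

$$D:\mathbb C^m\to\mathbb R^T,\qquad D\gamma=\Re(M\gamma),\qquad(M\gamma)_t=\phi_t\big((C_u\gamma)_t-\rho_t'(C_v\gamma)_t\big).$$

Here $\phi_t=\overline{\operatorname{ph}(U_t)}$ in the first case and $\phi_t=1$ in the second. The balancing condition gives $\big|\sum_{t\in T}\rho_t'\big|\le\delta|T|/2$.

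*Step 2: singular values of $D$.*

Fix $1\le j\le J$ and define $E:\mathbb C^{I_j}\to\mathbb C^m$ by

$$E\xi=\sum_{k\in I_j}\frac{\xi_k\chi_k}{m\,s_k}.$$

Then $\|E\|\le\tau^{-j}$ and $\|C_uE\xi\|^2+\|C_vE\xi\|^2=\|\xi\|^2$. It follows that $\|ME\|^2\le2$. Column $k$ of $ME$ has squared norm

$$\frac1m\sum_{t\in T}\frac{|\hat u_k-\rho_t'\hat v_k|^2}{s_k^2}\ \ge\ \frac1m\Big(|T|-\Big|\sum_{t\in T}\rho_t'\Big|\Big)\ \ge\ (1-\delta/2)\,\theta.$$

The real-linear map $DE$ has the same Frobenius norm as $ME$, as one sees from the real basis $e_k,\mathrm ie_k$. So its squared singular values sum to at least $(1-\delta/2)\theta|I_j|$. There are at most $2|I_j|$ of them, and each is at most $2$. Those below $\delta\theta/4$ contribute at most $\delta\theta|I_j|/2$.

Put $\sigma=\sqrt{\delta\varepsilon}/2$ and

$$n_j=\big\lceil(1-\delta)\theta|I_j|/2\big\rceil.$$

We conclude that $DE$ has at least $n_j$ singular values of size at least $\sigma$. Hence $D$ has at least $n_j$ singular values of size at least $\sigma\tau^j$.

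*Step 3: a large minor.*

Put $n_0=0$ and $d=n_J\le R$. Summation by parts gives

$$\sum_{j\le J}j(n_j-n_{j-1})=(J+1)d-\sum_{j\le J}n_j.$$

So the product of the $d$ largest singular values of $D$ is at least $(\sigma\tau^{J+1})^d\,\tau^{-(1-\delta)\theta R/2}$. By the Cauchy–Binet formula, some $d\times d$ minor of $D$, in the real coordinates of $a$, has absolute value at least

$$\Delta=\Big(\frac{\sigma\tau^{J+1}}{2m}\Big)^d\,\tau^{-(1-\delta)\theta R/2}.$$

The numbers $d$ and $\Delta$ do not depend on $a$, $T$ or $\rho$. There are $m^{O(d)}$ ways to choose $d$ test functions and $d$ real coordinates. For each choice, Lemma A.3 bounds the probability that the functions are at most $3\tau^{J+1}$ in absolute value, and the minor at least $\Delta$, by

$$\frac{(24\tau^{J+1})^d}{\Delta}=m^{O(d)}\,\tau^{(1-\delta)\theta R/2}.$$

A union bound finishes the proof. ∎

#### 5.4.4 The union bound

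For every type, choose one unit pair of that type from each nonempty cell of Lemma 5.2. Call it *bad* if the event of Lemma 5.3 occurs for it. Since $n/m\le\theta/(8+\varepsilon)$ and $\theta\ge\varepsilon$, the probability that some representative is bad is at most

$$\sum_{R\ge1}m^{O(R)}\tau^{c_0\theta R}\ \le\ \sum_{R\ge1}m^{(O(1)-c_0\varepsilon K)R}\ \le\ \tfrac12m^{-10},$$

once $K$ is large enough. Also $\mathbb P(\|a\|>m)\le2^me^{-m^2/2}\le\frac12m^{-10}$, because $m\ge17$.

Assume that $\|a\|\le m$ and that no representative is bad. Suppose some unit pair, with index $J$, were a balanced $\tau^{J_0+3}$-ambiguity on a set $T$ with $|T|\ge\theta m$. The rows of $A$ have norm at most $m$. So the representative of its cell would be a balanced ambiguity on $T$, with the same phases and with error at most

$$\tau^{J_0+3}+2m\tau^{J+3}\le\tau^{J+2}.$$

That representative would be bad, which is a contradiction.

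By Lemma 2.2, inequality (3.1) therefore holds with the constant $\frac12\tau^{J_0+3}=\exp(-O(K\log^2m))$. The bound on $\kappa(a)$ follows by taking $T=\mathbb Z_m$ and using $\|A\|\le\sqrt n\,\|a\|\le m^2$. ∎

### 5.5 Proof of Theorem 3.3

We find two narrowband signals at different frequencies whose outputs have almost the same envelope.

Normalize $\|A\|=1$, so that $\|a\|=\|Ae_0\|\le1$. Put

$$L=m/n,\qquad r=\Big\lfloor\sqrt{\log n/(20L)}\Big\rfloor.$$

If $r\le2$, the claimed bound is below $1$ and there is nothing to prove. Assume $r\ge3$, and put $\eta=3e^{-r}<1/4$ and $B=\lceil erL\rceil\le4rL$. Write $|k|$ for the distance from $k$ to $0$ in $\mathbb Z_m$.

*A narrowband window.* Let $\ell=\lfloor n/r\rfloor\ge n/(2r)$. The $r$-fold convolution of the uniform distribution on $\{0,\dots,\ell-1\}$ is a probability vector supported in $\{0,\dots,n-1\}$, so its norm is at least $n^{-1/2}$. Let $w$ be this vector scaled to unit norm. The inequality $|\sin(\pi k/m)|\ge2|k|/m$ gives $|\hat w_k|\le L^{-1/2}(rL/|k|)^r$. Hence

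$$\sum_{|k|>B}|\hat w_k|^2\le\frac2L\,e^{-2r}\frac{B}{2r-1}\le\eta^2. \tag{5.6}$$

*Its modulations.* For $f\in\mathbb Z_m$ put $x_f=\chi_f\odot w$ and $y_f=\bar\chi_f\odot Ax_f$. Then $|y_f|=|Ax_f|$ and $\|y_f\|\le1$. The $k$th Fourier coefficient of $y_f$ is $\sqrt m\,\hat a_{k+f}\hat w_k$.

By (5.6), the energy of $y_f$ at frequencies $|k|>B$ has average over $f$ at most $\eta^2$. For at least $m/2$ values of $f$ it is therefore at most $2\eta^2$. We keep only these values.

*Pigeonhole.* The part of $\hat y_f$ with $|k|\le B$ lies in the unit ball of a complex space of dimension at most $2B+1\le9rL$. This ball is covered by $(3/\eta)^{18rL}=e^{18r^2L}$ balls of radius $\eta$. Since $n\ge e^{20r^2L}$, one of them accounts for at least

$$\frac m2\,e^{-18r^2L}\ \ge\ \frac L2\,e^{2r^2}\ >\ 17rL\ \ge\ 4B+1$$

values of $f$. Two of these satisfy $|f-f'|>2B$. For this pair,

$$\big\||Ax_f|-|Ax_{f'}|\big\|\le\|y_f-y_{f'}\|\le2\eta+2\sqrt2\,\eta\le5\eta.$$

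The bands of radius $B$ around $f$ and $f'$ are disjoint, so (5.6) gives $|\langle x_f,x_{f'}\rangle|\le2\eta<1/2$. Thus $\operatorname{dist}(x_f,x_{f'})\ge1$, and

$$\kappa(a)\ge\frac1{5\eta}=\frac{e^r}{15}\ge\frac1{41}\exp\sqrt{\frac{\log n}{20L}}.\qquad∎$$

## Appendix A: Elementary Tools and Results

**Lemma A.1** (standard; see [16]). The following hold over $\mathbb C$.

- **(a)** The image of a constructible set $X$ under a polynomial map $f$ is constructible. If all nonempty fibers have dimension at most $e$, then $\dim X\le\dim f(X)+e$. If they all have dimension at least $e$, then $\dim X\ge\dim f(X)+e$.
- **(b)** For a morphism $X\to Y$ of irreducible varieties, every component of every nonempty fiber has dimension at least $\dim X-\dim Y$.
- **(c)** A Zariski closed cone in $\mathbb C^N$ that contains no nonzero point of some $r$-dimensional subspace has dimension at most $N-r$.
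- **(d)** The $n\times n$ matrices of rank $s$ form an irreducible variety of dimension $s(2n-s)$.

**Lemma A.2.** The full spark kernels form a nonempty Zariski open subset of $\mathbb C^m$.

*Proof.* Full spark means that all $n\times n$ minors of the map $v\mapsto b\circledast v$ are nonzero, which is an open condition. To see that it can hold, let $b$ list the coefficients of $(X-1)^{m-n}$. For $v\neq0$, the vector $c=b\circledast v$ lists the coefficients of a nonzero polynomial of degree less than $m$ that vanishes to order at least $m-n$ at $1$. So $\sum_tc_tt^l=0$ for $0\le l<m-n$. By the Vandermonde determinant, $c$ has at least $m-n+1$ nonzero entries. ∎

**Lemma A.3.** Let $q_1,\dots,q_d$ be functions of $a\in\mathbb C^m$. Suppose each is either real-linear, or of the form $|l(a)|-|l'(a)|$ with $l,l'$ complex-linear, defined where $l(a)l'(a)\ne0$. Let $\mathcal J(a)$ be their Jacobian determinant with respect to $d$ fixed real coordinates. For $a\sim\mathcal{CN}(0,I)$ and $\eta,\Delta>0$,

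$$\mathbb P\Big(\text{all }q_i\text{ are defined at }a,\ \ \max_i|q_i(a)|\le\eta,\ \ |\mathcal J(a)|\ge\Delta\Big)\le\frac{(8\eta)^d}{\Delta}.$$

*Proof.* Condition on the other coordinates. Then $q=(q_1,\dots,q_d)$ is a smooth map from an open subset of $\mathbb R^d$ to $\mathbb R^d$, and the remaining coordinates have density at most $\pi^{-d/2}\le1$.

Fix $c\in\mathbb R^d$. For each nonlinear $q_i$, introduce the unknown $r_i=|l'(a)|$ and replace the equation $q_i=c_i$ by

$$|l'(a)|^2=r_i^2,\qquad|l(a)|^2=(r_i+c_i)^2.$$

At a solution of $q=c$, both $r_i$ and $r_i+c_i$ are positive. So a solution with $\mathcal J\ne0$ lifts to a nonsingular solution of a square system of at most $2d$ polynomial equations of degree at most two. By Bézout's inequality [17], the number of isolated complex solutions of a square system is at most the product of its degrees. Thus $c$ has at most $4^d$ preimages with $\mathcal J\ne0$.

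Let $S$ be the set where $\|q\|_\infty\le\eta$ and $|\mathcal J|\ge\Delta$. The area formula [18] gives

$$\Delta\operatorname{vol}(S)\le\int_S|\mathcal J|=\int_{[-\eta,\eta]^d}\#\big(S\cap q^{-1}(c)\big)\,dc\le4^d(2\eta)^d.\qquad∎$$
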